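\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\hA}{\widehat A}
\newcommand{\ha}{\widehat a}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Normal Alignment Is Optimal: The Exact Limit of Efficient
Sign Recovery on Wide Hard-Label Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Limit of Efficient Sign Recovery}
\institute{}
\maketitle

\begin{abstract}
In 2026, Tang {\em et al.} proposed {\em Normal Alignment}, which predicts the
sign of a ReLU neuron by a vote on the normals of the decision boundary. The
vote makes errors, which are then repaired by linear algebra or by enumeration.
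This leaves two questions: how far is the vote from the best possible
prediction, and can its errors always be repaired efficiently?

This work answers both for a wide hidden layer with Kaiming weights, stored in
fixed point. For two classes, $d$ inputs and $m\gg d\log m$ neurons, the
majority vote recovers a fraction $\frac12+\frac{1+o(1)}{\pi}\sqrt{d/m}$ of the
signs. Under the Learning With Errors (LWE) assumption with polynomial modulus,
{\em no polynomial-time attack improves the constant $1/\pi$}, even when it is
given exact raw outputs, all signatures and the output layer. This includes
weight precisions at which the labels determine every sign.

For any fixed number of classes, with $\Theta(\log m)$-bit output weights, we
also determine the optimal constant. It is attained from labels alone by a new
rule, {\em Weighted Alignment}. The main tool is a proof that the low-order bits
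of a Gaussian vector subset sum are pseudorandom in the presence of its
high-order bits.
\end{abstract}

\section{Introduction}

Cryptanalytic extraction treats the parameters of a neural network as a key to
be found from chosen inputs. At CRYPTO 2020, Carlini, Jagielski, and
Mironov~\cite{CJM20} divided the extraction of a ReLU layer into two steps.
{\em Signature recovery} finds the hyperplane on which each neuron switches, and
{\em sign recovery} decides on which side of it the neuron is active. Their
second step was in general an exhaustive search. At EUROCRYPT 2024,
Canales-Mart\'inez {\em et al.}~\cite{CCH24} replaced it, in the raw-output (S5)
setting, by a system of equations ({\em SOE}) for contractive networks and by
the statistical {\em Neuron Wiggle} for the others. Foerster
{\em et al.}~\cite{FMSH24} then observed that some neurons stay unreliable
however many votes are collected.

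\subsubsection{Hard-label sign recovery.}
In the hard-label (S1) setting, the attacker sees only the winning class. At
EUROCRYPT 2025, Carlini {\em et al.}~\cite{CCH25} voted on signs by walking along
the decision boundary, and Canales-Mart\'inez and Santos~\cite{CS25} later
adapted {\em SOE} to labels. In 2026, Tang {\em et al.}~\cite{TCS26} introduced
{\em Normal Alignment}, which compares the two boundary normals at a point where
the target neuron switches. They showed in an idealized Gaussian model that one
vote beats a coin toss. Their combined method, {\em eSOE+Alignment}, recovered
all signs in their experiments. Ito, Miura, and Todo~\cite{IMT26b} proposed a
related cosine method, improved it by whitening, and used it in an end-to-end
attack.

These methods have been compared with one another, but not with an upper bound.
One may therefore expect that a better statistic, followed by a better repair
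step, will eventually give exact recovery for every architecture.

\subsubsection{Existing Hardness Results and Their Limitations.}
Ito, Miura, and Todo~\cite{IMT26a} showed that neurons which almost never switch
obstruct the attack of~\cite{CCH25}. In our networks every neuron is active on
half of the inputs, and the obstruction is a vector subset sum problem. Two lines
of work on such problems are closest to ours.
\begin{itemize}
\item {\bf Gaussian Search Problems.} Vafa and Vaikuntanathan~\cite{VV25} based
the hardness of balancing Gaussian vectors by signs on worst-case lattice
problems, in a regime with many solutions. See~\cite{GVV24} for sparse regression
and~\cite{BRV26} for an application to backdoors in networks. These results
concern finding a solution. They do not say how well a planted one can be
predicted.
\item {\bf Modular Knapsacks.} Micciancio and Peikert~\cite{MP13} proved that
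binary knapsacks modulo $q$ are hard in an injective regime, and one-way modular
knapsacks are pseudorandom under mild conditions~\cite{IN96,MM11}. A network
reveals its sum over the integers. This sum is not pseudorandom, which is why
voting works, and its high-order bits are too many for a reduction to guess.
\end{itemize}

\subsubsection{Our Contributions.}
We determine the best accuracy of efficient sign recovery for a random layer with
$d$ inputs, $m\geq Cd\log m$ neurons and $p+1$ classes. Up to an arbitrarily small
error in the constant, it is
\begin{equation}\label{eq:kappa}
 \frac12+\kappa_p\sqrt{\frac dm},\qquad
 \kappa_p=\frac{\E\|\mathcal N(0,I_p)\|}{\sqrt{2\pi}},\qquad
 \kappa_1=\frac1\pi .
\end{equation}
Theorem~\ref{thm:main} is the precise statement, and Table~\ref{tab:main}
summarizes it.
\begin{enumerate}
\item {\bf Voting Attains the Limit.} For two classes, the unmodified majority
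vote of~\cite{TCS26} attains~\eqref{eq:kappa} with a constant number of dual
points per neuron. For more classes, {\em Weighted Alignment} attains it from the
same kind of data. This part is unconditional.
\item {\bf No Efficient Attack Exceeds It.} An attack with a larger constant
breaks LWE in dimension $\Theta(m/\log m)$ with polynomial modulus. The attack may
use raw outputs and any post-processing. If LWE is exponentially hard, the bound
holds up to time $2^{o(m/\log m)}$, while exhaustive search takes $2^m$ steps.
\item {\bf The Optimal Confidence Ranking.} We give an explicit linear score that
acts as the conditional mean of a sign for every efficient attacker. Ranking by
this score is therefore optimal to leading order. {\em Weighted Alignment}
estimates it from labels.
\item {\bf The Limit Is Computational.} The theorem includes weights with $2m/d$
fractional bits. At this precision the labels determine all the signs.
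\end{enumerate}

\begin{table}[t]
\centering
\caption{The limiting constant $\kappa$ in the accuracy
$\frac12+\kappa\sqrt{d/m}$. The last row assumes $b\geq2m/d$ fractional bits.}
\label{tab:main}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}llccl@{}}
\toprule
Method & Oracle & 2 classes & 10 classes & Analysis\\
\midrule
One vote, idealized model & S1 & $0.225$ & -- & \cite[Prop.~2]{TCS26}\\
{\em Normal Alignment} & S1 & $0.318$ & -- & Prop.~\ref{prop:attain}\\
{\em Weighted Alignment} & S1 & $0.318$ & $1.164$ & Prop.~\ref{prop:attain}\\
Any efficient attack (LWE) & S5 & $\leq\kappa_1\approx0.318$
 & $\leq\kappa_9\approx1.164$ & Sect.~\ref{sec:opt}\\
Unbounded attack & S1 & all signs & all signs & Prop.~\ref{prop:unique}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Scope.}
The results are asymptotic and concern random weights. They do not contradict the
experiments of~\cite{TCS26}, whose layers expand by a factor of at most $1.5$.
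They protect the signs, but not the function, which can be copied by a network
with a skip connection (Eq.~\eqref{eq:view}). Some bound on the weight precision
is necessary, since lattice reduction solves such subset sums when the entries
have on the order of $m^2/d$ bits~\cite{GZ18}.

\section{Preliminaries}

We use the following conventions.
\begin{itemize}
\item $[m]=\{1,\dots,m\}$, $\log$ has base $2$, $\rnd z$ is the nearest integer,
and $[z]_q\in\{0,\dots,q-1\}$ is the residue modulo $q$.
\item $A_j$ is the $j$-th row of $A$, and $|A|_\infty$ is its largest absolute entry.
\item $\sigma(z)=\max\{z,0\}$. Scalar functions act entrywise.
\item The distance between two distributions is their total variation distance.
\item Limits are for $m\to\infty$ with $p$ fixed. {\em Efficient} means computable
by randomized circuits of size $m^{O(1)}$. Reductions sample Gaussians to
polynomially many bits, which causes a negligible error.
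\end{itemize}

\subsection{Notations and Definitions}

\begin{definition}[Kaiming network]
The Kaiming network with architecture $d$-$m$-$(p+1)$ has the logits
\[
 \mathcal F_y(x)=\sum_{j\in[m]}u_{y,j}\,\sigma(\ip{a_j}{x}),\qquad y=0,\dots,p,
\]
where the $u_{y,j}$ and the entries of the $a_j\in\R^d$ are independent standard
Gaussians. The label is the first class with the largest logit.
\end{definition}
Up to a positive factor in the output, this is the usual
initialization~\cite{HZRS15}. Put $c_j=(u_{y,j}-u_{0,j})_{y\in[p]}$, whose
covariance is $\Gamma=I_p+\mathbf1\mathbf1^\top$. For a class pair $\pi=(y,y')$
with $y<y'$, put $c_j^\pi=u_{y,j}-u_{y',j}$. Since
$\Gamma^{-1}=I_p-\mathbf1\mathbf1^\top/(p+1)$,
\begin{equation}\label{eq:pairs}
 c_i^\top\Gamma^{-1}c_j=\frac1{p+1}\sum_\pi c_i^\pi c_j^\pi .
\end{equation}

\begin{definition}[Stored network]\label{def:stored}
Let $c_0$ be a sufficiently large absolute constant. Define
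\[
\begin{array}{llll}
 p=1:\quad & r_j=|c_j|,\quad & b'=0, & w_j=\sgn c_j;\\
 p\geq2: & r_j=1, & b'=\lceil c_0\log m\rceil,\quad & w_j=\rnd{2^{b'}c_j}.
\end{array}
\]
Let $W\in\Z^{p\times m}$ have the columns $w_j$, and let $A\in\Z^{m\times d}$ have
the rows $\rnd{2^br_ja_j}^\top$. The network stored with precision $b$ has logit
$0$ for class $0$, and logits $2^{-b-b'}W\sigma(Ax)$ for the other classes. The
S5 oracle returns these logits exactly, and the S1 oracle returns the label.
\end{definition}
Subtracting the logit of class $0$ changes neither labels nor softmax
probabilities. For two classes we have only moved the positive factor $|c_j|$
inside the ReLU, so the output weights lose no precision.

Put $\omega=2^{b'}m$. With probability $1-O(1/m)$, for all $j$ and $y$,
\begin{equation}\label{eq:bounded}
 m^{-2}\leq r_j\leq m,\quad \|a_j\|\leq m,\quad |u_{y,j}|\leq m,\quad
 w_j\neq0,\quad |W|_\infty\leq\omega .
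\end{equation}

\begin{definition}[Signatures, signs, and view]
Let $s\in\{\pm1\}^m$ be uniform and independent of the network, and let
$S=\diag(s)$. The signatures are the rows of $\hA=SA$, and $s_j$ is the sign of
neuron $j$. The view is $(W,\hA,M)$, where $M=WS\hA\in\Z^{p\times d}$.
\end{definition}
The vectors $\ha_j=s_ja_j$ are standard Gaussian, and $s$ is independent of them
and of the output weights. The identity $\sigma(z)=(|z|+z)/2$, familiar from the
extraction of shallow networks~\cite{MSDH19,CKM21}, gives
\begin{equation}\label{eq:view}
 W\sigma(Ax)=\tfrac12W|\hA x|+\tfrac12Mx .
\end{equation}
Hence the view suffices to answer all queries to both oracles.

\begin{definition}[Regular dual point]
A dual point of neuron $j$ and class pair $\pi$ is an input at which neuron $j$
has zero preactivation and the two logits of $\pi$ are equal and larger than all
others. It is regular if no other preactivation is zero, $c_j^\pi\neq0$, and the
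difference of the two logits has a nonzero gradient within $a_j^\perp$. For the
stored network, these conditions refer to the stored weights.
\end{definition}
Exactly two decision facets meet at a regular dual point, and they are not
parallel.

\begin{definition}[Linear score]
The linear score of neuron $j$ is the following function of the view:
\[
 \lambda_j=4^{-b-b'}\,m^{-1}\,w_j^\top\Gamma^{-1}M\hA_j^\top .
\]
\end{definition}
Put $v_j=2^{-b'}r_j\Gamma^{-1/2}w_j$. This vector is within $O(m^{-c_0})$ of the
standard Gaussian vector $\Gamma^{-1/2}c_j$. For $b\geq10\log m$, removing the
rounding of $A$ changes $\lambda_j$ by $O(m^{-2})$ in $L^2$, and turns it into
\begin{equation}\label{eq:lambda0}
 \lambda_j^0=\frac1m\sum_{i\in[m]}s_i\ip{v_i}{v_j}\ip{\ha_i}{\ha_j}.
\end{equation}

\subsection{Extraction Goal and Assumptions}

\subsubsection{Extraction Goal.}
An attack outputs $\widehat s\in\{\pm1\}^m$. Its {\em accuracy} is the expected
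fraction of $j$ with $\widehat s_j=s_j$, over the network, the signs and its coins.

\subsubsection{Assumptions.}
\begin{itemize}
\item {\bf Available signatures.} As in~\cite{TCS26}, our attacks know the
architecture and the directions of the signatures, and they may query the S1
oracle anywhere. The upper bound allows the whole view.
\item {\bf LWE} (used only for the upper bound). Let $q\geq n$, $k$ and $k'$ be
polynomially bounded in $n$. Let $P\in\Z_q^{k\times n}$ and
$B\in\Z_q^{n\times k'}$ be uniform. Let the entries of $E$ be independent rounded
Gaussians of standard deviation $\sqrt n$, truncated to $[-n,n]$. Then
$(P,[PB+E]_q)$ is computationally indistinguishable from uniform.
\end{itemize}
The second assumption follows from its case $k'=1$ by a hybrid argument. That case
follows from the quantum hardness of approximating worst-case lattice problems
within polynomial factors~\cite{Reg09,PRS17}.

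\begin{theorem}\label{thm:main}
For every $p\geq1$ and $\eta>0$ there is a constant $C$ with the following
property. Fix any $K\geq2$, and consider the stored network with
\begin{equation}\label{eq:regime}
 d\geq\log^2m,\qquad m\geq Cd\log m,\qquad C\log m\leq b\leq Km/d .
\end{equation}
Then the following statements hold for all sufficiently large $m$.
\begin{enumerate}
\item {\em Weighted Alignment}, with a constant number of dual points per neuron,
has accuracy at least $\frac12+(\kappa_p-\eta)\sqrt{d/m}$. For two classes, so does
the majority vote of {\em Normal Alignment}.
\item Under LWE, every efficient attack on the view has accuracy at most
$\frac12+(\kappa_p+\eta)\sqrt{d/m}$. Moreover, every vector $f\in[-1,1]^m$ that is
efficiently computed from the view satisfies
\begin{equation}\label{eq:calib}
 |\E\ip{f}{s-\lambda}|\leq\eta\sqrt{dm}.
\end{equation}
\item If $b\geq2m/d$, then with probability $1-o(1)$ no other sign vector gives
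the same labels on all inputs.
\end{enumerate}
\end{theorem}
We assume~\eqref{eq:regime} from now on. In particular, $d\to\infty$ and $d/m\to0$.

\section{Normal Alignment and Its Limitations on Wide Layers}

Let $e$ be the unit vector along the signature of neuron $j$. At a regular dual
point, let $n_+$ and $n_-$ be the unit normals of the facets on the sides $+e$ and
$-e$, both pointing to the same class. {\em Normal Alignment} votes for $s_j=1$ if
$|\ip{n_+}{e}|>|\ip{n_-}{e}|$, and it outputs the majority over several dual
points. {\em eSOE+Alignment} then deletes the neurons that are confidently
predicted to be inactive at a boundary point, and solves a linear system for the
others~\cite[Prop.~6]{TCS26}.
\begin{itemize}
\item {\bf Limitation 1: The votes share their noise.} Each other neuron is active
at about half of the dual points. Its average contribution to the normal therefore
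survives any amount of voting.
\item {\bf Limitation 2: The repair step needs a narrow layer.} Each row of the
{\em eSOE} matrix is a linear combination of the $d$ columns of $\hA$, so its rank
is at most $d$. The method needs a point with at most $d+1$ active neurons.
\end{itemize}
Theorem~\ref{thm:main} shows that, on wide layers, no other efficient method
overcomes these limitations.

\section{Hard-Label Sign Recovery via Weighted Alignment}

\subsection{From Votes to Measurements}

The two unnormalized facet normals have the same component orthogonal to $e$. Tang
{\em et al.}~\cite[Prop.~4]{TCS26} use this to decide which normal is longer. We
use it to measure a real number. Define
\[
 \beta_\pm=\frac{\ip{n_\pm}{e}}{\sqrt{1-\ip{n_\pm}{e}^2}},\qquad
 \rho=\frac{\beta_++\beta_-}{\beta_+-\beta_-}.
\]

\begin{proposition}[Single-point measurement]\label{prop:rho}
At a regular dual point $x$ of neuron $j$ and pair $\pi$, the vote of {\em Normal
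Alignment} is $\sgn\rho$, and
\begin{equation}\label{eq:rho}
 \rho=s_j+\frac{1}{c_j^\pi\|a_j\|}
 \sum_{i\neq j}c_i^\pi\ip{a_i}{e}\bigl(1+\sgn\ip{a_i}{x}\bigr).
\end{equation}
The same holds for the stored network, with the stored weights.
\end{proposition}
\begin{proof}
Let $g$ be the sum of $c_i^\pi a_i$ over the active neurons $i\neq j$. Since
$a_j=s_j\|a_j\|e$, the gradients of the logit difference on the two sides are
\[
 g_\pm=g+\tfrac12(s_j\pm1)\,c_j^\pi\|a_j\|\,e .
\]
Thus $\beta_\pm$ equals $\ip{g_\pm}{e}$ times a common nonzero factor, which
gives~\eqref{eq:rho}. Finally, $\rho$ has the sign of $\beta_+^2-\beta_-^2$, and
$|\beta_\pm|$ increases with $|\ip{n_\pm}{e}|$. \qed
\end{proof}

{\em Weighted Alignment} has two constant parameters, an odd $\tau\geq3$ and
$\tau'\geq\tau$. It treats neuron $j$ as follows.
\begin{itemize}
\item {\em Step 1}: Project $2\tau'$ independent $\mathcal N(0,I_d/d)$ vectors onto
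$e^\perp$, and pair them into $\tau'$ segments. Bisect each segment whose ends have
different labels, keeping the first half whenever its ends have different labels.
This gives a dual point.
\item {\em Step 2}: For each class pair $\pi$, take its first $\tau$ dual points.
Compute the mean $\overline\rho_\pi$ and the sample variance $\mathrm{var}_\pi$ of
their measurements.
\item {\em Step 3}: Output the sign of
\[
 \widetilde\lambda_j=\frac2{p+1}\sum_\pi\frac{\overline\rho_\pi}{\mathrm{var}_\pi}.
\]
If some pair has too few points or zero variance, put $\widetilde\lambda_j=0$ and
guess.
\end{itemize}
For two classes, we run {\em Normal Alignment} on the same $\tau$ points, and
guess if there are too few. Its output is the sign of the median measurement.

\subsection{Collecting Dual Points}

\begin{lemma}[All pairs are found]\label{lem:pairs}
In the Kaiming network, let $\mathcal E$ be the event that Step~1 finds at least
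$\tau$ dual points for every class pair. For each $\tau$ there is a $\tau'$ with
$\liminf_m\Pr[\mathcal E]\geq1-1/\tau$.
\end{lemma}
\begin{proof}
The Gram matrix of the $2\tau'$ endpoints tends to the identity in probability.
Parametrize each segment by $t\in[0,1]$, and consider $m^{-1/2}\mathcal F_y$ on the
$k$-th segment. The derivatives of these processes have bounded expected squared
$L^2$ norm, so the processes are tight in $C[0,1]$. Apply the central limit theorem
to the decomposition $2\sigma(z)=\E|z|+(|z|-\E|z|)+z$, whose parts are orthogonal
for centered jointly Gaussian arguments. The processes converge jointly in law to
\[
 \sqrt{(1-t)^2+t^2}\;\xi_y+X_{y,k}(t)+(1-t)\,\xi_{y,k}+t\,\xi'_{y,k}.
\]
Here the $X_{y,k}$ are identically distributed continuous processes, the $\xi$'s
are nondegenerate Gaussians, and all are independent.

Given $(\xi_y)_y$, the segments are independent and identically distributed. The
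affine terms have full support. Hence, for each pair $\pi$, the following open
event has positive conditional probability: both logits of $\pi$ exceed all others
along the segment, and their difference has opposite signs at the ends. On such a
segment, bisection finds a dual point of $\pi$. The law of large numbers in $\tau'$
and the portmanteau theorem finish the proof. \qed
\end{proof}

\begin{lemma}[Stability under storage]\label{lem:stable}
Run Step~1 on the Kaiming network and on the stored network with the same coins.
There is an event of probability $1-O(1/m)$, independent of $s_j$, on which both
runs find regular dual points on the same segments, with the same class pairs and
activation states. Their measurements differ by at most $m^{O(1)-c_0}$, where the
$O(1)$ is absolute.
\end{lemma}
\begin{proof}
We may take $C\geq c_0$. Assume~\eqref{eq:bounded}, that $\|a_j\|\geq1$, and that
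all points of the segments have norm in $[1/2,2]$. The last two conditions fail
with probability $e^{-\Omega(d)}$. Logit differences are then $m^4$-Lipschitz in
the parameter of each segment.

Divide the plane spanned by a segment into eight equal sectors. Except with
probability $e^{-\Omega(m)}$, each sector contains a projection of some $a_i$ of
length at least $3$. Then $\sum_i\sigma(\ip{a_i}{x})^2\geq1$ along the segment.
Given the hidden weights and the segments, the logits at any fixed such $x$ are
therefore independent Gaussians of variance at least $1$.

Take a dyadic grid of mesh $h\in[m^{-9}/2,m^{-9}]$ on each segment. By union bounds,
each of the following conditions fails with probability $O(1/m)$.
\begin{enumerate}
\item[(i)] At every grid point, any two logits differ by more than $h/m$.
\item[(ii)] At no grid point are three logits within $4m^4h$ of each other.
\item[(iii)] Wherever a neuron $i\neq j$ switches on a segment, any two logits
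differ by more than $m^{-2}$.
\item[(iv)] At the endpoints, $|\ip{a_i}{x}|\geq m^{-2}$ for all $i\neq j$. Also,
$|c_j^\pi|\geq1/m$ for all $\pi$.
\end{enumerate}
None of the conditions involves $s_j$. After undoing the scaling, storage changes
the weights and the segments by at most $m^{O(1)-c_0}$.

By (i), both bisections reach the same grid cell. Its ends carry the labels of some
pair $\pi$, whose logits differ by at most $m^4h$ on the cell. By (ii), all other
logits are lower than both by at least $m^4h$ on the cell. By (iii), the cell is at
distance at least $h$ from every switching point. By (iv), all preactivations with
$i\neq j$ then have absolute value at least $hm^{-2}$ on it. For large $c_0$, these
margins survive storage. In both networks the logit difference of $\pi$ is thus
affine on the cell and changes sign there, and its zero is a regular dual point.
The last claim follows from~\eqref{eq:rho}. \qed
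\end{proof}

These margins also show that only the two facets meet a ball of radius $m^{-O(1)}$
around the dual point. Their normals are proportional to integer vectors with
$O(b)$-bit entries. The binary searches of~\cite{CCH25,TCS26}, followed by
continued-fraction rounding, therefore recover their directions exactly. So both
attacks are efficient and use only labels.

\subsection{Accuracy of the Two Rules}

\begin{proposition}[Attainability]\label{prop:attain}
For every $\eta>0$ there are $\tau$ and $\tau'$ for which part~1 of
Theorem~\ref{thm:main} holds. In addition,
$\Pr\bigl[|\widetilde\lambda_j-\lambda_j|>\eta\sqrt{d/m}\bigr]\leq\eta$ for large $m$.
\end{proposition}
\begin{proof}
Choose $\tau'$ by Lemma~\ref{lem:pairs}. We write $U\rightsquigarrow U'$ if
$U-U'\to0$ in probability when first $m\to\infty$ and then $\tau\to\infty$. In
Steps 1--3 we work with the Kaiming network, on the event $\mathcal E$.

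{\em Step 1: the joint law of the measurements.} Put $t_i=\ip{a_i}{e}$ for
$i\neq j$. Let $\mathcal G$ be generated by $\ha_j$, the output weights, the segments
and the vectors $a_i-t_ie$. The restriction of the network to $e^\perp$ is
$\mathcal G$-measurable, and hence so are the dual points and their activation
states. The $t_i$ are standard Gaussians, and they and $s_j$ are independent of
each other and of $\mathcal G$.

Let $\delta=\|a_j\|/\sqrt m$, so that $\delta\sqrt{m/d}\to1$ in probability.
By~\eqref{eq:rho}, the measurement at the $k$-th dual point $x_{\pi,k}$ of $\pi$ is
$s_j+(z_\pi+z_{\pi,k})/(\delta c_j^\pi)$, where
\[
 z_\pi=\frac1{\sqrt m}\sum_{i\neq j}c_i^\pi t_i,\qquad
 z_{\pi,k}=\frac1{\sqrt m}\sum_{i\neq j}c_i^\pi t_i\sgn\ip{a_i}{x_{\pi,k}}.
\]
Given $\mathcal G$, these variables are centered and jointly Gaussian. Their
covariances are averages over $i$ of $c_i^\pi c_i^{\pi'}$ times at most two signs.
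The dual points lie in a subspace of fixed dimension $2\tau'$ that is independent
of the neurons $i\neq j$. The uniform law of large numbers for VC
classes~\cite{VW96} therefore applies to these averages. For fixed $x,x'$ we have
$\E\sgn\ip{a_i}{x}=0$ and
$\E[\sgn\ip{a_i}{x}\sgn\ip{a_i}{x'}]=1-2\angle(x,x')/\pi$. Different segments are
asymptotically orthogonal. Hence the conditional covariance converges in
probability. In the limit, the $z_{\pi,k}$ are independent $\mathcal N(0,2)$
variables, independent of $(z_\pi)_\pi$, and each $z_\pi$ has variance $2$.

Put $\chi^2=c_j^\top\Gamma^{-1}c_j$, so that $\E\chi=\sqrt{2\pi}\,\kappa_p$. Put
$U_0=\frac1{p+1}\sum_\pi c_j^\pi z_\pi$. By~\eqref{eq:pairs}, the conditional
variance of $U_0$ tends to $\chi^2$. By~\eqref{eq:pairs} and~\eqref{eq:lambda0},
$\lambda_j/\delta\rightsquigarrow U_0$.

{\em Step 2: the weighted rule.} Let $\overline z_\pi$ and $\varsigma_\pi$ be the
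mean and the sample variance of $(z_{\pi,k})_k$. Then
$\widetilde\lambda_j=s_j\delta^2\Lambda+\delta U$, where
\[
 \Lambda=\frac2{p+1}\sum_\pi\frac{(c_j^\pi)^2}{\varsigma_\pi},\qquad
 U=\frac2{p+1}\sum_\pi\frac{c_j^\pi(z_\pi+\overline z_\pi)}{\varsigma_\pi}.
\]
Since $\varsigma_\pi\rightsquigarrow2$ and $\overline z_\pi\rightsquigarrow0$, we get
$\Lambda\rightsquigarrow\chi^2$ and
$\widetilde\lambda_j/\delta\rightsquigarrow U_0$. The rule outputs
$\sgn(s_j+\Delta)$ with $\Delta=U/(\delta\Lambda)$.

Let $\mathcal G'$ be generated by $\mathcal G$ and the deviations
$z_{\pi,k}-\overline z_\pi$ for $k<\tau$. These determine every $\varsigma_\pi$.
Their limiting covariance is invertible, and their covariance with each
$z_{\pi'}+\overline z_{\pi'}$ tends to zero. Given $\mathcal G'$, the variable $U$
is thus Gaussian with mean $\rightsquigarrow0$ and variance
$\rightsquigarrow\chi^2$. As $\delta\to0$, this gives
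\begin{equation}\label{eq:smallball}
 \sqrt{m/d}\;\Pr\bigl[|\Delta|<1-1/m\bigm|\mathcal G'\bigr]
 \rightsquigarrow\frac{2\chi^2}{\sqrt{2\pi}\,\chi}=\frac{2\chi}{\sqrt{2\pi}}.
\end{equation}

{\em Step 3: the majority rule.} Let $p=1$. This rule outputs $\sgn(s_j+\Delta)$,
where now $\delta c_j^\pi\Delta$ is the median of the $z_\pi+z_{\pi,k}$. Write
$z_{\pi,k}=\gamma_kz_\pi+z'_k$, where $(z'_k)_k$ is independent of $z_\pi$ given
$\mathcal G$, and $\gamma_k\to0$. Let $\mathcal G'$ be generated by $\mathcal G$ and
$(z'_k)_k$. The median is a continuous piecewise affine function of $z_\pi$ with
slopes $1+o(1)$. Its value at zero is the median of the $z'_k$, which is
$\rightsquigarrow0$. The conditional density of $z_\pi$ at zero tends to
$1/\sqrt{4\pi}$, and $|c_j^\pi|=\sqrt2\,\chi$. So~\eqref{eq:smallball} holds again.

{\em Step 4: the stored network.} On the event of Lemma~\ref{lem:stable}, each rule
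either guesses or outputs $\sgn(s_j+\Delta')$. By~\eqref{eq:rho}, neither this
alternative nor $\Delta'$ depends on $s_j$. The output $\sgn(s_j+\Delta')$ is right
for both values of $s_j$ if $|\Delta'|<1$, and for one value otherwise.

For large $c_0$, Lemma~\ref{lem:stable} gives $|\Delta'-\Delta|\leq1/m$, and storage
changes $\widetilde\lambda_j$ by at most $1/m$. For the weighted rule we use this
only when all $\varsigma_\pi\geq1$, a $\mathcal G'$-measurable event whose
probability tends to $1$. By~\eqref{eq:smallball} and Fatou's lemma, the success
probability for large $\tau$ and $m$ is at least
\[
 \tfrac12+(\kappa_p-\eta/2)\sqrt{d/m}-O(1/m).
\]
The second claim follows because $\widetilde\lambda_j/\delta$ and
$\lambda_j/\delta$ are both $\rightsquigarrow U_0$. \qed
\end{proof}

\subsection{The Labels Determine the Signs}

\begin{proposition}[Uniqueness]\label{prop:unique}
Part~3 of Theorem~\ref{thm:main} holds.
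\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:pairs} and~\ref{lem:stable}, with probability $1-o(1)$ the
stored network has a regular dual point for every class pair. Suppose that $s'$
gives the same labels as $s$. By~\eqref{eq:view}, the logits of class $y$ in the two
networks differ by a linear form $l_y$, with $l_0=0$. By continuity,
$l_y-l_{y'}$ vanishes on both facets at a regular dual point of $(y,y')$. These
facets span $\R^d$. Hence all $l_y$ vanish, that is, $W(S-S')\hA=0$.

Fix $W$ and $r$ satisfying~\eqref{eq:bounded}, and a nonzero $z\in\{0,\pm1\}^m$.
Some row of $W\diag(z)$ is nonzero. The $d$ entries of the corresponding row of
$W\diag(z)\hA$ are independent, and each is zero with probability at most
$2^{-b}m^2$. The union bound over $z$ is $3^m(2^{-b}m^2)^d$, which is $o(1)$ when
$bd\geq2m$ and $C\geq10$. \qed
\end{proof}

\section{Masking the Low-Order Bits under LWE}

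A natural approach to the upper bound is to replace $\hA$ by a lossy matrix,
following~\cite{PW08,GKPV10,MP13}, and to count the bits that $M$ then reveals.
However, even the high-order part of $M$ has on the order of $d\log m$ bits, whereas
the advantage in~\eqref{eq:kappa} corresponds to only $\Theta(d)$ bits. We therefore
use the lossy matrix only as an intermediate step. We show that it allows noise to
be inserted into $M$ unnoticed, and then return to the true matrix.

We use the parameters
\[
\begin{gathered}
 L_0=\omega m^4,\qquad L=\omega m^6,\qquad
 \ell=\Bigl\lfloor\frac{\min\{b,m/d\}}{C\log m}\Bigr\rfloor\geq1,\qquad
 d'=(\ell+1)d,\\
 q=\Bigl\lfloor\Bigl(\frac{2^b}{Lm^5}\Bigr)^{1/\ell}\Bigr\rfloor,\qquad Q=q^\ell,
 \qquad n=\Bigl\lfloor\frac{m}{200\,p\log q}\Bigr\rfloor .
\end{gathered}
\]
We have $C\log m\leq b/\ell\leq2KC\log m$ and $d'\log m\leq2m/C$. The exponent in
$L=m^{O(1)}$ does not depend on $C$. For large $C$, it follows that
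\begin{equation}\label{eq:param}
\begin{gathered}
 L\leq q\leq m^{2KC},\qquad Lm^5\leq2^b/Q\leq2Lm^5,\\
 q^{pn}\leq2^{m/200},\qquad (\omega Lm^9)^{pd'}\leq2^{m/200}.
\end{gathered}
\end{equation}
In particular, $pd'\leq m$ and $n=\Theta(m/\log m)$.

\begin{theorem}[Masking]\label{thm:mask}
Let $T\subset[m]$ with $|T|\leq2m/3$. Let $N\in\Z^{p\times d}$ have independent
entries, uniform in $\{0,\dots,QL_0-1\}$. Under LWE, efficient algorithms distinguish
\[
 (W,\hA,s_T,M)\qquad\text{from}\qquad(W,\hA,s_T,M+2N)
\]
with advantage $O(1/m)$.
\end{theorem}
The noise covers all but the leading $O(\log m)$ bits of each entry of $M$, apart
from its parity, which is known from $W$ and $\hA$.

\subsection{A Subset Sum Absorbs Small Shifts}

Let $J=[m]\setminus T$, so that $|J|\geq m/3$. In the rest of this section, $W$ and
$\hA$ are restricted to the neurons in $J$. Let $x_j=(1+s_j)/2$ for $j\in J$, and
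define $\cL(R)=W\diag(x)R$ for any matrix $R$ with rows indexed by $J$.

Part~(b) of the next lemma is a version of the leftover hash lemma. Part~(a) is an
analogue over the integers; compare~\cite{AGHS13}, where the coefficients are
Gaussian rather than binary.

\begin{lemma}\label{lem:absorb}
Let $\xi$ be a random variable that includes $W$ and is independent of $x$. Let
$\iota$ and $\Psi\in\Z^{p\times d'}$ be functions of $(x,\xi)$. Suppose that, for
$\xi$ outside an event of probability $O(1/m)$, we have $|W|_\infty\leq\omega$ and
$|\Psi|_\infty\leq L$, and $\iota$ takes at most $2^{m/100}$ values.
\begin{enumerate}
\item[(a)] Let $F\in\{0,\dots,L-1\}^{J\times d'}$ and
$\zeta\in\{0,\dots,L_0-1\}^{p\times d'}$ be uniform and independent of everything
else. Adding $\zeta$ to the last component of $(\xi,F,\iota,\cL(F)+\Psi)$ changes
its distribution by $O(1/m)$.
\item[(b)] Let $P\in\Z_q^{J\times n}$ be uniform and independent of $(x,\xi)$.
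Replacing the last component of $(\xi,P,\iota,[\cL(P)]_q)$ by an independent uniform
matrix changes its distribution by $O(1/m)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\|z\|_{\mathbb T}$ for the distance from $z$ to $\Z$. For $\theta\in\R^p$
and $y\in[p]$,
\begin{equation}\label{eq:spread}
 \Pr\bigl[\|\ip{\theta}{w_j}\|_{\mathbb T}\geq
 \tfrac12\|\theta_y\|_{\mathbb T}\bigr]\geq\tfrac13 .
\end{equation}
This is clear for $p=1$. For $p\geq2$, increasing the $y$-th entry of $w_j$ by one
changes its distribution by less than $1/3$. At least one of the original and the
increased vector satisfies the inequality, which proves~\eqref{eq:spread}.

Let $R$ be independent of $(x,\xi)$, with independent and identically distributed
rows, and put $\phi(z)=\E e^{2\pi\mathrm i\ip{z}{R_j}}$. Let $|\alpha(x,\xi)|\leq1$,
and let $\Theta$ be a real matrix of the same size as $\cL(R)$. Expanding the square
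with an independent copy $x'$ of $x$ gives
\[
 \E_R\bigl|\E_x\,\alpha\,e^{2\pi\mathrm i\ip{\Theta}{\cL(R)}}\bigr|^2
 \leq\E_{x,x'}\prod_{j:\,x_j\neq x'_j}|\phi(\Theta^\top w_j)|
 =\prod_{j\in J}\frac{1+|\phi(\Theta^\top w_j)|}{2}.
\]
Call $\Theta$ {\em good} if $|\phi(\Theta^\top w_j)|\leq1/2$ with probability at
least $1/3$. The $w_j$ are independent, so for good $\Theta$,
\begin{equation}\label{eq:fourier}
 \E_{\xi,R}\bigl|\E_x\,\alpha\,e^{2\pi\mathrm i\ip{\Theta}{\cL(R)}}\bigr|
 \leq(11/12)^{|J|/2}\leq2^{-m/50}.
\end{equation}
We discard the exceptional $\xi$ at a cost of $O(1/m)$.

(a) Given $(\xi,F)$, let $f_k(z)$ be the probability over $x$ that $\iota$ takes its
$k$-th value and $\cL(F)+\Psi=z$. Fix a coordinate $(y,i)$ of $z$, and let $\nabla$
be the unit difference in that coordinate. The support of $\nabla f_k$ has at most
$(4\omega mL)^{pd'}\leq2^{m/200}$ points.

Fix a Schwartz function $\varphi$ whose Fourier transform has values in $[0,1]$,
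equals $1$ on $[-2,2]$, and vanishes outside $[-3,3]$. Put
$\varphi_L(t)=\varphi(t/L)/L$ for $t\in\Z$. Then $\|\nabla\varphi_L\|_1=O(1/L)$. By
Poisson summation, its Fourier series has values in $[0,1]$, and equals $1$ when
$\|\theta\|_{\mathbb T}\leq2/L$. Write
$f_k=\varphi_L*f_k+(f_k-\varphi_L*f_k)$, with convolution in the chosen coordinate,
and bound the second term pointwise by Fourier inversion. Summing over the support
of $\nabla f_k$ gives
\[
 \|\nabla f_k\|_1\leq O(1/L)\,\|f_k\|_1+2\cdot2^{m/200}
 \int_{\|\Theta_{y,i}\|_{\mathbb T}>2/L}|\widehat f_k(\Theta)|\,d\Theta ,
\]
where the integral is over a subset of the torus $(\R/\Z)^{p\times d'}$.

For the rows of $F$ we have $|\phi(z)|\leq1/(2L\|z_i\|_{\mathbb T})$.
By~\eqref{eq:spread}, every $\Theta$ in the integral is good.
Apply~\eqref{eq:fourier}, where $\alpha$ is the indicator of the $k$-th value of
$\iota$ times $e^{2\pi\mathrm i\ip{\Theta}{\Psi}}$. We obtain
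\[
 \E\sum_k\|\nabla f_k\|_1\leq O(1/L)+2\cdot2^{m/100+m/200-m/50}=O(1/L).
\]
A shift by $\zeta$ consists of at most $pd'L_0\leq L/m$ unit shifts. This proves (a).

(b) Let $\Theta\in(q^{-1}\Z/\Z)^{p\times n}$ be nonzero. For the rows of $P$,
$\phi(\Theta^\top w_j)$ vanishes unless $\Theta^\top w_j$ is integral. So $\Theta$ is
good by~\eqref{eq:spread}. By Fourier inversion, the distance is at most the
expected sum of the absolute Fourier coefficients, over all values of $\iota$ and
all such $\Theta$. By~\eqref{eq:fourier}, this is at most
$2^{m/100}q^{pn}2^{-m/50}\leq2^{-m/200}$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mask}}

A distinguisher can sample the neurons in $T$ itself, and those in $J$ contribute
$2\cL(\hA)-W\hA$ to $M$. It therefore suffices to pass from $(W,\hA,\cL(\hA))$ to
$(W,\hA,\cL(\hA)+N)$. We call the last component the {\em output}.

\paragraph{Hybrid 1: write the signatures in digits.}
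Let $Z$ have the rows $\lfloor2^br_j\ha_j/Q\rfloor^\top$. Replace $\hA$ by
\begin{equation}\label{eq:digits}
 QZ+\sum_{t=0}^{\ell-1}q^tR^{(t)}+\sum_{t=0}^{\ell}q^tF^{(t)},
\end{equation}
where the entries of $R^{(t)}$ are uniform in $\{0,\dots,q-1\}$ and those of
$F^{(t)}$ are uniform in $\{0,\dots,L-1\}$, all independently. Put
$F=(F^{(0)},\dots,F^{(\ell)})$.

Fix $F$ and $r_j$, and consider one entry in row $j$. Before and after the
replacement, the probability of a value $z$ is an average of the
$\mathcal N(0,4^br_j^2)$ density over an interval within distance $3LQ$ of $z$. The
derivative of this density has $L^1$ norm $O(2^{-b}/r_j)$. So the distribution of the
entry changes by $O(LQ2^{-b}/r_j)$. By~\eqref{eq:bounded} and~\eqref{eq:param}, the
total change over at most $m^2$ entries is $O(1/m)$.

\paragraph{Hybrid 2: make the digits lossy.}
Replace $R^{(t)}$ by $[PB^{(t)}+E^{(t)}]_q$, with one matrix $P\in\Z_q^{J\times n}$
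for all $t$. This is indistinguishable under LWE.

We now rewrite the output. Put $H=[\cL(P)]_q$ and
$R_*^{(t)}=[HB^{(t)}+E_*^{(t)}]_q$, with fresh LWE errors
$E_*^{(t)}\in\Z^{p\times d}$. There are integer carry matrices $D^{(t)}$ with
\[
 \cL(R^{(t)})=R_*^{(t)}+\cL(E^{(t)})-E_*^{(t)}+qD^{(t)} .
\]
For $0\leq t\leq\ell$, let $\Psi^{(t)}=\cL(E^{(t)})-E_*^{(t)}+D^{(t-1)}$, where
undefined terms are zero. The output equals
\begin{equation}\label{eq:output}
 Q\cL(Z)+\sum_{t<\ell}q^tR_*^{(t)}
 +\sum_{t\leq\ell}q^t\bigl(\cL(F^{(t)})+\Psi^{(t)}\bigr).
\end{equation}
On the event~\eqref{eq:bounded}, we have $|D^{(t)}|_\infty\leq4\omega m$, and hence
$|\Psi|_\infty\leq2\omega mn+4\omega m\leq\omega m^2$. Also $|Z|_\infty\leq3Lm^7$.
By~\eqref{eq:param}, each of $\cL(Z)$, $\cL(F)$ and $H$ takes at most $2^{m/200}$
values.

\paragraph{Hybrid 3: erase the errors and the carries.}
Apply Lemma~\ref{lem:absorb}(a) with $\xi=(W,Z,P,B,E,E_*)$ and $\iota=(\cL(Z),H)$.
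The matrix $\hA$ is a function of $(\xi,F)$, and $R_*$ is a function of
$(\xi,\iota)$. So we may replace $\Psi$ by $\Psi+\zeta$ in~\eqref{eq:output}. Given
all other variables, the distributions of $\Psi+\zeta$ and $\zeta$ are at distance at
most $pd'\omega m^2/L_0\leq1/m$. We therefore replace $\Psi$ by $\zeta$, at a total
cost of $O(1/m)$.

\paragraph{Hybrid 4: make $H$ uniform.}
The output now depends on $x$ only through $H$ and $\iota=(\cL(Z),\cL(F))$, and this
$\iota$ does not involve $P$. Apply Lemma~\ref{lem:absorb}(b) with
$\xi=(W,Z,F,B,E,E_*,\zeta)$. It replaces $H$ by an independent uniform matrix, at a
cost of $O(1/m)$.

\paragraph{Hybrid 5: leave the lossy mode.}
Stack $P$ on $H$, and each $R^{(t)}$ on $R_*^{(t)}$. This is an LWE instance with
$|J|+p$ rows, independent of $(x,W,Z,F,\zeta)$. Under LWE, we may replace all
$R^{(t)}$ and $R_*^{(t)}$ by independent uniform matrices.

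\paragraph{Hybrid 6: collect the noise.}
The matrix $N=\sum_{t<\ell}q^tR_*^{(t)}+Q\zeta^{(\ell)}$ now has the distribution in
the theorem. By~\eqref{eq:digits}, the output is
\[
 \cL(\hA)+N+\sum_{t<\ell}q^t\bigl(\zeta^{(t)}-\cL(R^{(t)})\bigr).
\]
The matrix $N$ is independent of $W$, $\hA$ and all other terms. Since $q\geq L_0$,
the entries of the last sum are at most $2\omega mQ$ in absolute value. Deleting it
costs at most $2pd\,\omega m/L_0=O(1/m)$. Finally, undo Hybrid~1. \qed

\section{Optimality: Combining Masking with an Entropy Bound}\label{sec:opt}

\subsection{The Posterior in the Presence of Noise}

Let $V$ have the columns $v_j$, and let $G$ have the rows $\ha_j^\top$, for all
$j\in[m]$. Put $\nu=Q2^{-b-b'}$. By~\eqref{eq:param}, $\nu L_0\leq m^{-7}$ and
$\nu\geq m^{-O(1)}$, with an exponent that does not depend on $C$. For an independent
standard Gaussian matrix $\Xi\in\R^{p\times d}$, define
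\[
 Y=VSG+\nu\Xi,\qquad \mu=\E[s\mid W,r,G,Y],\qquad
 \lambda^Y_j=\frac1m\,v_j^\top Y\ha_j .
\]
Like $\lambda_j$, the score $\lambda_j^Y$ is within $O(m^{-2})$ of $\lambda_j^0$ in
$L^2$.

\begin{lemma}[Moments of the score]\label{lem:moments}
Both $\E[s_j\lambda_j]$ and $\E\lambda_j^2$ equal $(1+o(1))pd/m$, and
$\E|\lambda_j|\leq(2\kappa_p+o(1))\sqrt{d/m}$. The same holds for $\lambda_j^Y$.
\end{lemma}
\begin{proof}
It suffices to treat $\lambda_j^0$. We have $\E v_jv_j^\top=I_p+o(1)$. The term $i=j$
in~\eqref{eq:lambda0} is $s_j\|v_j\|^2\|\ha_j\|^2/m$. It gives the value of
$\E[s_j\lambda_j^0]$, and its $L^2$ norm is $O(d/m)=o(\sqrt{d/m})$. Given $s$, $V$ and
$\ha_j$, the sum of the other terms is a centered Gaussian with variance
$m^{-2}\|\ha_j\|^2\sum_{i\neq j}\ip{v_i}{v_j}^2$. Given only $v_j$, this variance has
mean $(1+o(1))\|v_j\|^2d/m$. This gives the second moment. By Jensen's inequality,
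the mean absolute value is at most $(1+o(1))\sqrt{2/\pi}\;\E\|v_j\|\sqrt{d/m}$. \qed
\end{proof}

\begin{proposition}[The posterior mean is linear]\label{prop:posterior}
For every $\varepsilon>0$, if $C$ is large enough, then
$\E\|\mu-\lambda^Y\|^2\leq\varepsilon d$ for large $m$.
\end{proposition}
\begin{proof}
Since $\E\ip{\mu}{\lambda^Y}=\E\ip{s}{\lambda^Y}$, Lemma~\ref{lem:moments} gives
\begin{equation}\label{eq:pyth}
 \E\|\mu-\lambda^Y\|^2=\E\|\mu\|^2-(1+o(1))pd .
\end{equation}
Fix an integer $k\geq2$ and $\gamma\in(0,1/2)$. Divide $[m]$ into $k$ blocks of nearly
equal size. By Chebyshev's inequality, with probability $1-O(1/m)$ we have
$\sum_j\|v_j\|^4=O(m)$ and, for every block $T$,
\[
 (1-\gamma)\frac mkI_p\preceq\sum_{j\in T}v_jv_j^\top\preceq(1+\gamma)\frac mkI_p .
\]
The exceptional event contributes $O(1)$ to $\E\|\mu\|^2$. Fix $(W,r)$ outside it.

For a block $T$ with complement $J$, put
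\[
 Y_J=\sum_{j\in J}s_jv_j\ha_j^\top+\nu\Xi,\qquad
 \Sigma_J=\sum_{j\in J}v_jv_j^\top+\nu^2I_p .
\]
The columns of $Y_J$ are independent $\mathcal N(0,\Sigma_J)$ vectors, and those of
$Y$ are independent $\mathcal N(0,\Sigma_{[m]})$ vectors. Let $\mathsf h$ and
$\mathsf I$ denote differential entropy and mutual information in nats. Pinsker's
inequality and the independence of the signs give
\begin{equation}\label{eq:info}
\begin{aligned}
 \frac12\sum_{j\in T}\E\mu_j^2&\leq\sum_{j\in T}\mathsf I(s_j;Y\mid G)
 \leq\mathsf I(s_T;Y\mid G)=\mathsf h(Y\mid G)-\mathsf h(Y_J\mid G)\\
 &\leq\frac d2\ln\frac{\det\Sigma_{[m]}}{\det\Sigma_J}+\mathsf I(Y_J;G)
 \leq\frac{pd\,(1+\gamma)}{2(1-\gamma)(k-1)}+\mathsf I(Y_J;G).
\end{aligned}
\end{equation}

We bound the last term by a second-moment computation of the kind used
in~\cite{RXZ19}. Let $\psi$ denote the density of $Y_J$. By Jensen's inequality,
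\[
 \mathsf I(Y_J;G)\leq\ln\int\frac{\E_G\,\psi(z\mid G)^2}{\psi(z)}\,dz .
\]
The numerator is the joint density at $(z,z)$ of two copies of $Y_J$ that share $G$
but have independent noise and independent signs $s,s'$. Given $s$ and $s'$, the
copies are jointly Gaussian. After whitening, each column has the symmetric
cross-covariance
\[
 \Omega=\Sigma_J^{-1/2}\Bigl(\sum_{j\in J}s_js_j'v_jv_j^\top\Bigr)\Sigma_J^{-1/2}.
\]
For one pair of standard Gaussians with correlation $t$, the integral is
\[
 \int\frac{1}{\sqrt{2\pi(1-t^2)}}
 \exp\Bigl(-\frac{z^2}{2}\cdot\frac{1-t}{1+t}\Bigr)dz=\frac1{1-t}.
\]
Diagonalizing $\Omega$ therefore gives
$\mathsf I(Y_J;G)\leq\ln\E_{s,s'}\det(I_p-\Omega)^{-d}$.

We always have $I_p-\Omega\succeq\nu^2\Sigma_J^{-1}\succeq\frac{\nu^2}{2m}I_p$. Since
$\Sigma_J\succeq\frac m4I_p$ and $\sum_j\|v_j\|^4=O(m)$, Hoeffding's inequality for
each entry gives $\Pr[\|\Omega\|>\gamma]\leq2p^2e^{-c\gamma^2m}$, where $c>0$ depends
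only on $p$. Hence, for $C$ large in terms of $p$ and $\gamma$,
\[
 \mathsf I(Y_J;G)\leq\ln\Bigl((1-\gamma)^{-pd}
 +2p^2(2m/\nu^2)^{pd}e^{-c\gamma^2m}\Bigr)\leq2\gamma pd+1 .
\]
Summing~\eqref{eq:info} over the blocks yields
\[
 \E\|\mu\|^2\leq pd\Bigl(\frac{k(1+\gamma)}{(k-1)(1-\gamma)}+4k\gamma\Bigr)+O(1).
\]
Choose $k$ large and then $\gamma$ small, and apply~\eqref{eq:pyth}. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Parts~1 and~3 are Propositions~\ref{prop:attain} and~\ref{prop:unique}. For part~2,
let $\overline\lambda$ be $\lambda$ clipped to $[-1,1]^m$, and put
$\Phi=\ip{f}{s-\overline\lambda}$. We change $M$ twice, and each time we recompute
$f$ and $\lambda$ from the changed view.

First, split $\Phi$ into its sums over two halves $T$ of $[m]$. Each sum is an
efficient function of $(W,\hA,s_T,M)$ with absolute value at most $2m$. By
Theorem~\ref{thm:mask}, replacing $M$ by $M+2N$ changes $\E\Phi$ by $O(1)$.

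Second, let $M'$ be the integer matrix congruent to $W\hA$ modulo $2$ that is nearest
to $2^{b+b'}\Gamma^{1/2}Y$. Note that $M\equiv W\hA\pmod2$, and that
\[
 2^{b+b'}\Gamma^{1/2}Y=\sum_js_jw_j(2^br_j\ha_j)^\top+Q\,\Gamma^{1/2}\Xi .
\]
So $|M'-M|_\infty\leq2\omega mQ$ with probability $1-O(1/m)$. Given all variables but
$N$, the distributions of $M+2N$ and $M'+2N$ are then at distance at most
$pd\,\omega m/L_0$. Passing to $M'+2N$ thus changes $\E\Phi$ by $O(1)$.

The new view is a function of $(W,r,G,Y)$ and independent coins. Since
$\nu L_0\leq m^{-7}$, its score $\lambda'_j$ is within $O(m^{-2})$ of $\lambda_j^Y$ in
$L^2$. Clipping does not increase the distance to $\mu\in[-1,1]^m$. For the new view,
Proposition~\ref{prop:posterior} therefore gives
\[
 |\E\Phi|=|\E\ip{f}{\mu-\overline{\lambda'}}|
 \leq\sqrt{m\,\E\|\mu-\lambda'\|^2}\leq\sqrt{\varepsilon dm}+o(1).
\]
For the original view, removing the clipping costs at most
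$\sum_j\E\lambda_j^2=O(d)=o(\sqrt{dm})$. Taking $\varepsilon=\eta^2/4$
proves~\eqref{eq:calib}. With $f=\widehat s$, Lemma~\ref{lem:moments} bounds the
accuracy by
\[
 \frac12+\frac{\E\ip{\widehat s}{s}}{2m}
 \leq\frac12+\frac{\E|\lambda_1|}2+\frac\eta2\sqrt{\frac dm}
 \leq\frac12+(\kappa_p+\eta)\sqrt{\frac dm}.
\]
This completes the proof. \qed

\subsection{Consequences for Ranking and Repair}

\begin{corollary}
Assume LWE and the conditions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item Suppose that an efficient attack selects $k$ neurons and predicts their signs.
Its expected number of correct predictions exceeds that of the following rule by at
most $\eta\sqrt{dm}$: select the $k$ largest $|\lambda_j|$ and predict $\sgn\lambda_j$.
\item If $b\geq2m/d$, an efficient attack recovers all signs with probability $o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first claim, let $f$ contain the predictions, with zeros elsewhere. The number
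of correct predictions is $(k+\ip fs)/2$, and the stated rule maximizes
$\ip f\lambda$. Apply~\eqref{eq:calib} to both. For the second claim, let
$f=\widehat s$ if $W\diag(\widehat s)\hA=M$, and $f=0$ otherwise. By uniqueness,
$\E\ip fs\geq m(\Pr[\widehat s=s]-o(1))$. By~\eqref{eq:calib} and
Lemma~\ref{lem:moments}, $\E\ip fs=O(\sqrt{dm})$. \qed
\end{proof}

LWE is used only in Hybrids~2 and~5, and each reduction runs the attack once. An attack
of size $t$ that violates part~2 thus gives an LWE distinguisher of size
$t\,m^{O(1)}$ and advantage $m^{-O(1)}$ in dimension $\Theta(m/\log m)$. This justifies
the claim about time $2^{o(m/\log m)}$ in the introduction. Part~2 also holds for the
last hidden layer of a network of any depth whose earlier layers are sampled
efficiently and independently, because the reduction can sample those layers and give
them to the attacker.

\section{Conclusion}

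On a wide random layer with two classes, {\em Normal Alignment} is optimal to leading
order among all efficient sign recovery attacks, assuming LWE. {\em Weighted
Alignment} is optimal for any fixed number of classes. The remaining errors cannot be
repaired efficiently, even when the labels determine every sign. Two cases remain
open: a constant expansion $m/d$, and three or more classes with output weights as
precise as the hidden weights.

\end{document}
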